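# Order-free total sensitivity indices: a zero–one law and a classification of model behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a model to a behavior of interest usually makes its inputs dependent. The total index of an input is then computed from a dependency model, which requires an ordering of the other inputs. We determine when that ordering matters. It is irrelevant for all outputs exactly when the conditional copula of the other inputs is constant. For analytic target distributions there is no intermediate case: if this copula varies, some output has total index zero for one ordering and arbitrarily close to one for another. We then find, within two broad classes, all the crisp behaviors of $d\ge3$ independent inputs whose total indices are order-free. On the probability scale, the smooth convex domains with this property are the sublevel sets of a quadratic form plus powers of the remaining variables. Under positive curvature, only ellipsoids remain. For thresholds on strictly increasing responses, the only domains are $\sum_i (z_i/a_i)^{p_i}<1$. Exact test cases are provided.

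## 1. Introduction

Sensitivity analysis is often wanted for one regime of a model, such as a safe domain, a failure domain or a cluster of outputs. Lamboni [1] describes such a behavior by a weight function, which turns the initial inputs into dependent target inputs. The effect of a group of target inputs is measured by kernel-based first-order and total indices, together with an upper bound used for screening. The last two rely on a dependency model, that is, an inverse Rosenblatt transform [2] of the remaining inputs. In [1], these inputs are taken in an arbitrary order.

The same choice underlies the full total index of Mara, Tarantola and Annoni [3] and the dependent generalized indices of [4, 5]. The non-uniqueness of the Rosenblatt transform is well known [6, 7], and in practice one keeps a few convenient orderings, such as the cyclic ones [3, 6]. Covington and Miller [8] recently characterized, through conditional independence, when the transform itself does not depend on the ordering. This does not settle the matter for total indices. Correlated Gaussian inputs, for instance, have different transforms and identical indices.

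This paper asks: *which model behaviors have total indices that do not depend on the ordering, and how large can the disagreement be for the others?*

We first identify the relevant condition as the constancy of a conditional copula, known in the theory of vines as the simplifying assumption. We next prove that, for analytic distributions, any violation of that condition allows a total index to move from zero to nearly one. Our main results then solve the condition for crisp behaviors. The classifications we know of are those of Stöber, Joe and Czado [9] (see also the review [10]). They concern Archimedean and elliptical families, where the unknown is a generator of one variable. Here the unknown is a hypersurface with no assumed symmetry. The convex case also gives a characterization of ellipsoids by their sections in only $d$ directions.

Section 2 contains the copula criterion and the zero–one law. Section 3 classifies the smooth convex behaviors and the monotone threshold behaviors. Section 4 treats two test cases, and Section 5 concludes. The longer proofs are in the appendices.

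## General notations

Throughout, $d\ge3$. The initial inputs $\mathbf X=(X_1,\dots,X_d)$ have a density $\rho$. Each marginal distribution function (CDF) $F_i$ is strictly increasing on an open interval that carries $X_i$. Given a weight $w\ge0$ with $0<\mathbb E[w(\mathbf X)]<\infty$, the target inputs $\mathbf X^w$ have a density proportional to $w\rho$. On the *probability scale* they become $\mathbf Z:=(F_1(X_1^w),\dots,F_d(X^w_d))$.

The letter $u$ denotes a non-empty subset of $\{1,\dots,d\}$ whose complement $\sim\! u$ has $q\ge2$ elements. A *model* is a bounded measurable map $f$ with values in $\mathbb R^n$ such that $f(\mathbf X^w)$ is not a.s. constant. The behavior is held fixed while $f$ varies, so the output under study need not be the one that defines $w$.

A *diagonal map* has the form $(z_i)_i\mapsto(\alpha_iz_i+\beta_i)_i$ with all $\alpha_i>0$. A convex body is *smooth* if its boundary is $C^1$, or equivalently if it has a unique outer normal at each boundary point. The canonical basis is $(\mathbf e_i)$.

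## 2. Total indices and orderings of the target inputs

This section describes how the indices depend on the ordering, for a general weight.

### 2.1. Dependency models and kernel-based indices

Let $\pi=(\pi_1,\dots,\pi_q)$ be an ordering of $\sim\! u$. The Rosenblatt vector $\mathbf U^\pi=R^\pi(\mathbf X^w)$ has components
$$
U^\pi_l:=F^w_{\pi_l|u,\pi_1,\dots,\pi_{l-1}}\big(X^w_{\pi_l}\,\big|\,\mathbf X^w_u,X^w_{\pi_1},\dots,X^w_{\pi_{l-1}}\big),\qquad l=1,\dots,q .
$$
It is uniform on $(0,1)^q$, it is independent of $\mathbf X^w_u$, and it is the same on both scales. Inverting it gives the dependency model $\mathbf X^w_{\sim u}=r^\pi(\mathbf X^w_u,\mathbf U^\pi)$ a.s.

Let $\mathbf X_u^{w\prime}$ be a copy of $\mathbf X^w_u$ independent of $\mathbf X^w$. The sensitivity functionals of [1] can be written as
$$
f^c:=f(\mathbf X^w)-\mathbb E[f(\mathbf X^w)],\qquad f^{tot,\pi}_u:=f(\mathbf X^w)-\mathbb E[f(\mathbf X^w)\,|\,\mathbf U^\pi],
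$$
$$
f^{*,\pi}_u:=f(\mathbf X^w)-f\big(\mathbf X_u^{w\prime},r^\pi(\mathbf X_u^{w\prime},\mathbf U^\pi)\big).
$$
For a kernel $k$ on $\mathbb R^n$, put $J_k(\mathbf Y):=\mathbb E[k(\mathbf Y,\mathbf Y')]$, where $\mathbf Y'$ is an independent copy of $\mathbf Y$. We assume that

**(A1):** $k$ is continuous, symmetric and positive definite, $k(\cdot,\mathbf 0)=0$, and $J_k(\mathbf Y)>0$ for every bounded centered $\mathbf Y$ that is not a.s. zero.

The $\ell_p$-based kernels $\|\mathbf y\|_p^p\|\mathbf y'\|_p^p$ and the quadratic kernel $\langle\mathbf y,\mathbf y'\rangle^2$ of [1] satisfy (A1). The total index and the screening measure are
$$
S^{k,\pi}_{T_u}(f):=\frac{J_k(f^{tot,\pi}_u)}{J_k(f^c)},\qquad \Upsilon^{k,\pi}_u(f):=\frac{J_k(f^{*,\pi}_u)}{J_k(f^c)} .
$$
For $n=1$ and $p=2$, the square root of $S^{k,\pi}_{T_u}$ is the *variance-based total index* $\mathbb V[f_u^{tot,\pi}]/\mathbb V[f^c]$ of [3, 4].

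### 2.2. Order-free inputs

**Definition 1.** Two orderings are *equivalent*, written $\pi\equiv\pi'$, if $\mathbf U^\pi$ and $\mathbf U^{\pi'}$ generate the same $\sigma$-field up to null sets. The group $u$ is *order-free* if all the orderings of $\sim\! u$ are equivalent. The behavior is *order-free* if every single input is.

Equivalent orderings have the same total functional. They also have the same screening measure, because the two terms of $f^{*,\pi}_u$ are conditionally i.i.d. given $\mathbf U^\pi$. To state the converse, put $V_i:=F^w_{i|u}(X_i^w|\mathbf X^w_u)$ for $i\notin u$. The law of $\mathbf V:=(V_i)_{i\notin u}$ given $\mathbf X_u^w$ is the conditional copula of $\mathbf X^w_{\sim u}$.

**Theorem 1.** *Fix a kernel satisfying (A1). The following statements are equivalent.*

*(i) For every model $f$, the index $S^{k,\pi}_{T_u}(f)$ does not depend on $\pi$.*

*(ii) For each of the $q$ models $f(\mathbf x)=F_i(x_i)$, $i\notin u$, the variance-based total index does not depend on $\pi$.*

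*(iii) The conditional copula is constant, that is, $\mathbf V$ is independent of $\mathbf X_u^w$.*

*(iv) The group $u$ is order-free.*

**Proof.** See Appendix A. □

The property is therefore the same for all kernels. When it fails, the failure is already visible on a model that is linear on the probability scale.

### 2.3. A zero–one law

To measure the possible disagreement between orderings, we use the following assumption, on either scale.

**(A2):** the target inputs lie a.s. in an open set $O$ whose projection $O_u$ is connected, and each map $\mathbf x\mapsto(\mathbf x_u,R^\pi(\mathbf x))$ is a real-analytic diffeomorphism of $O$ onto $O_u\times(0,1)^q$.

**Proposition 1.** *Assumption (A2) holds for every $u$ in each of the following cases.*

*(i) The target density is the restriction to $K$ of a function that is positive and analytic near $K$, where $K$ is a compact box or a convex body with analytic boundary.*

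*(ii) The target law is standard Gaussian, restricted to $\{\sum_i\alpha_ix_i<c\}$ with all $\alpha_i>0$.*

**Proof.** See Appendix B. □

**Theorem 2.** *Assume (A2). Fix an ordering $\pi$ and a compactly supported law $\nu$ on $\mathbb R^n$ that is not a point mass. There are models $f_m$, $m\ge1$, with $f_m(\mathbf X^w)\sim\nu$ such that, for every kernel satisfying (A1),*
$$
S^{k,\pi'}_{T_u}(f_m)=\Upsilon_u^{k,\pi'}(f_m)=0\quad\text{if }\pi'\equiv\pi,\qquad\qquad \lim_{m\to\infty}S^{k,\pi'}_{T_u}(f_m)=1\quad\text{if }\pi'\not\equiv\pi .
$$

**Proof.** See Appendix C. □

Thus one ordering screens $\mathbf X^w_u$ out, while every inequivalent ordering gives it an index close to one. Weak dependence does not prevent this. For three independent uniform inputs and $w=1+\delta\prod_{i}(2x_i-1)$, the conditional copulas vary whenever $0<|\delta|<1$, so inequivalent orderings exist however small $\delta$ is.

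**Remark 1.** Some assumption like (A2) is needed. Suppose that the conditional copula equals a fixed $C$ outside an event of probability $\delta<1$ determined by $\mathbf X_u^w$. Let $\mathbf V^\pi$ be the image of $\mathbf U^\pi$ under the inverse Rosenblatt map of $C$ for the ordering $\pi$. Outside that event, $\mathbf V^\pi=\mathbf V$. Hence the isometries $g\mapsto g(\mathbf V^\pi)$, defined on $L^2(C)$, differ in norm by at most $2\sqrt\delta$. The projections onto their ranges, and so the variance-based total indices, differ by at most $4\sqrt\delta$.

## 3. Order-free model behaviors

This section is about independent initial inputs and a crisp behavior, meaning that $w$ is an indicator function. The vector $\mathbf Z$ is then uniform on a domain $O\subseteq(0,1)^d$, and the question becomes geometric.

### 3.1. Sections of the domain

Write $I_j$ for the projection of $O$ on the $j$th axis, and $O_j(t):=\{\mathbf z_{\sim j}:\mathbf z\in O,\ z_j=t\}$. We call $O$ a *lower set* if $\mathbf z\in O$ and $0<z_i'\le z_i$ for all $i$ imply $\mathbf z'\in O$.

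**Lemma 1.** *Let $O$ be open, and either convex or a lower set. The input $j$ is order-free if and only if the sections $O_j(t)$, $t\in I_j$, are images of one another under diagonal maps.*

**Proof.** See Appendix D. □

### 3.2. Smooth convex domains

**Definition 2.** A *power* is a function $\phi(t)=c^+\max(t,0)^p+c^-\max(-t,0)^p$ with $p>1$ and $c^\pm>0$. A *Lamé form* is a function
$$
H(\mathbf z)=Q(\mathbf z_v)+\sum_{i\notin v}\phi_i(z_i),
$$
where $v$ is a possibly empty set of indices, $Q$ is a positive definite quadratic form, and $\phi_i$ is a power with exponent $p_i$. Quadratic powers $ct^2$ are always absorbed into $Q$, and we set $p_i=2$ for $i\in v$. A *Lamé body* is a set $\{\mathbf z:H(\mathbf z-\mathbf a)\le1\}$.

**Theorem 3.** *Let $O$ be the interior of a smooth convex body $K$. The behavior is order-free if and only if $K$ is a Lamé body. In that case every group $u$ is order-free.*

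**Proof.** See Appendix E. □

Strict convexity, symmetry and second derivatives are not assumed. The proof magnifies $K$ at the point where one coordinate is smallest, which identifies the shape of the sections. It then glues the $d$ families of sections into a single equation.

**Corollary 1.** *In the setting of Theorem 3:*

*(i) if $\partial K$ is $C^2$ with positive Gauss curvature, the behavior is order-free if and only if $K$ is an ellipsoid;*

*(ii) if $\partial K$ is analytic and $K$ is not a Lamé body, then some input has total index zero for one ordering and arbitrarily close to one for another, for suitable models.*

**Proof.** For (i), suppose that $K$ is a Lamé body with some $i\notin v$. The plane through $\mathbf a$ parallel to $\mathbf e_i$ and to any other $\mathbf e_j$ cuts $\partial K$ along a $C^2$ curve of positive curvature. At the points where $z_i=a_i$, this forces $\phi_i$ to be quadratic, a contradiction. Part (ii) combines Theorem 3, Proposition 1 and Theorem 2. □

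### 3.3. Thresholds on monotone responses

Safe and failure domains often reach the boundary of the cube and need not be convex. We now take $w=\mathbf 1\{g<c\}$ and assume that

**(A3):** $g$ is continuous and strictly increasing in each input on the product of the open intervals that carry the inputs, and $0<\mathbb P(g(\mathbf X)<c)<1$.

The set $\{g=c\}$ is negligible, since each line parallel to an axis meets it at most once. Decreasing inputs and the behavior $\{g>c\}$ are covered by reflecting coordinates.

**Theorem 4.** *Under (A3), the behavior is order-free if and only if*
$$
O=\Big\{\mathbf z\in(0,1)^d:\ \sum_{i=1}^d(z_i/a_i)^{p_i}<1\Big\}\quad\text{for some }a_i\in(0,1],\ p_i>0. \tag{1}
$$
*In that case every group $u$ is order-free.*

**Proof.** See Appendix F. □

**Corollary 2.** *(i) Under (A3), the behaviors $\{g<c\}$ and $\{g>c\}$ are never both order-free.*

*(ii) For standard Gaussian inputs, the behavior $\{\sum_i\alpha_ix_i<c\}$ with all $\alpha_i>0$ is never order-free, and the conclusion of Corollary 1(ii) holds for it.*

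*(iii) For standard uniform inputs and $0<c<d$, the behavior $\{\sum_ix_i<c\}$ is order-free if and only if $c\le1$.*

**Proof.** The closure of the set (1) contains no point with one coordinate equal to one and another positive. In (i), the closures of the two domains cover the cube, yet both would miss $(1,\frac12,0,\dots,0)$. In (ii), the closure of $O$ contains that point, and Proposition 1 and Theorem 2 apply. In (iii), the domain has the form (1) when $c\le1$. When $c>1$, its closure contains $(1,\delta,0,\dots,0)$ for small $\delta>0$. □

### 3.4. Links with existing characterizations

The sufficiency parts of Theorems 3 and 4 are easy. For ellipsoids and simplices, they reflect the familiar location-scale structure of the Pearson type II laws [9] and of the Dirichlet laws. The new content is that nothing else occurs. Theorem 4 is close in spirit to the neutrality characterization of Dirichlet laws [11] and to Bohnenblust's characterization of $L_p$ norms [12]. Unlike in [11], the scalings of the sections are not prescribed here.

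The characterizations of ellipsoids by homothetic parallel sections that we know of use a continuum of directions; see [13] for a survey of homothety conditions. Alonso and Martín [14] use finitely many families of planes, but assume that the sections are ellipses. A linear change of coordinates in Corollary 1 gives the following statement.

*Let $K\subset\mathbb R^d$ be a convex body with $C^2$ boundary and positive Gauss curvature. Suppose that, for each of $d$ linearly independent directions, the hyperplane sections orthogonal to that direction and meeting the interior of $K$ are positively homothetic. Then $K$ is an ellipsoid.*

## 4. Test cases

The first test case revisits a behavior of [1]. The second exhibits the zero–one phenomenon with polynomial models and exact values.

### 4.1. Gaussian inputs in a ball ($d=3$)

Take independent standard Gaussian inputs and the behavior $x_1^2+x_2^2+x_3^2\le c$. With $\Phi$ and $\varphi$ the Gaussian CDF and density, $K=\{\sum_i\Phi^{-1}(z_i)^2\le c\}$. The second derivative of $(\Phi^{-1})^2$ at $\Phi(x)$ is $2(1+x^2)/\varphi(x)^2>0$. Hence $K$ is convex, with analytic boundary and positive curvature.

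If the behavior were order-free, $K$ would be an ellipsoid, and by symmetry a ball of some radius $R$ centered at $(\frac12,\frac12,\frac12)$. This would give
$$
\Phi^{-1}\big(\tfrac12+R\big)=\sqrt2\,\Phi^{-1}\big(\tfrac12+R/\sqrt2\big),
$$
which contradicts the strict convexity of $\Phi^{-1}$ on $[\frac12,1)$. By symmetry, no input is order-free, whatever $c>0$, and Theorem 2 applies to each of them. The effect is invisible in [1, Section 5.1], where the output is symmetric in the inputs.

### 4.2. Admissible correlations ($d=3$, $n=1$)

Take independent uniform inputs on $(-1,1)$, and require them to be the off-diagonal entries of a correlation matrix:
$$
1+2x_1x_2x_3-x_1^2-x_2^2-x_3^2>0 .
$$
Write $X_1^w=\cos\Theta$. Then $\Theta$ has density $\frac2\pi\sin^2\theta$ on $(0,\pi)$, and
$$
X^w_3=\xi_1,\qquad X_2^w=\xi_1\cos\Theta+\xi_2\sin\Theta,
$$
where $\boldsymbol\xi$ is uniform on the unit disc and independent of $\Theta$.

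Take $u=\{1\}$ and a model that depends on $x_2$ only. By rotation invariance, $X_2^w$ is independent of $X_1^w$. The total index for the ordering $(2,3)$ is therefore zero.

For the ordering $(3,2)$, the Rosenblatt vector generates the same $\sigma$-field as $\boldsymbol\xi$. Let $\mathsf U_m$, $m\ge1$, be the Chebyshev polynomial of the second kind, so that $\mathsf U_m(X_2^w)$ has mean zero and variance one. For unit vectors $\mathbf a,\mathbf b$, Logan and Shepp [15] proved that
$$
\mathbb E[\mathsf U_m(\mathbf a\cdot\boldsymbol\xi)\,\mathsf U_m(\mathbf b\cdot\boldsymbol\xi)]=\frac{\mathsf U_m(\mathbf a\cdot\mathbf b)}{m+1}.
$$
Since $\mathsf U_m(\cos\theta)=\sum_{l=0}^me^{\mathrm i(m-2l)\theta}$, the variance-based total index of $X_1^w$ for $f=\mathsf U_m(x_2)$ is
$$
1-\frac1{m+1}\sum_{l=0}^m\big|\mathbb E\,e^{\mathrm i(m-2l)\Theta}\big|^2 .
$$
This equals $1-64/(9\pi^2)$ for $m=1$, and $1-3/(2m+2)$ for even $m$.

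| Model | $x_2$ | $x_2^2$ | $\mathsf U_4(x_2)$ | $\mathsf U_{14}(x_2)$ |
|---|---|---|---|---|
| Ordering $(2,3)$ | 0 | 0 | 0 | 0 |
| Ordering $(3,2)$ | 0.279 | 0.5 | 0.7 | 0.9 |

*Table 1: Variance-based total index of $X_1^w$.*

With the thresholds $0.1$ and $0.2$ used in [1], the ordering reverses the screening decision even for the linear model.

## 5. Conclusion

Total indices built from dependency models are free of the ordering exactly when a conditional copula is constant. For analytic target distributions, the only alternative is that some outputs receive index zero and an index close to one from two orderings. Among smooth convex behaviors and monotone threshold behaviors of independent inputs, the order-free ones form the explicit finite-dimensional families of Theorems 3 and 4. For all other behaviors in these two classes, the ordering is part of the definition of the index and should be reported with it.

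The models of Theorem 2 oscillate quickly, and the disagreement for a given smooth model may be small. We have not classified fuzzy weights or general convex domains with corners. The latter include further order-free examples, such as boxes and the set $\{z_1<\dots<z_d\}$.

## Appendix A. Proof of Theorem 1

Clearly (iv) implies (i) and (ii).

*(iii) implies (iv).* Given $\mathbf X^w_u$, each $V_i$ is an a.s. strictly increasing function of $X_i^w$. So $\mathbf U^\pi$ is the Rosenblatt transform of $\mathbf V$ under the conditional copula. If that copula is constant, $\mathbf U^\pi$ is a fixed and a.s. invertible function of $\mathbf V$. Every $\mathbf U^\pi$ then generates the $\sigma$-field of $\mathbf V$.

For the two remaining implications, fix $\pi$. It suffices to show that each $V_i$ is a function of $\mathbf U^\pi$, because $\mathbf U^\pi$ is independent of $\mathbf X_u^w$.

*(i) implies (iii).* Take $f(\mathbf X^w)=V_i\,\mathbf y_0$ with $\mathbf y_0\ne\mathbf 0$. Its total index vanishes for an ordering that starts with $i$, and hence for $\pi$. By (A1), $f_u^{tot,\pi}=0$ a.s., so $V_i$ is a function of $\mathbf U^\pi$.

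*(ii) implies (iii).* Work on the probability scale. Let $Z_i'$ be the $i$th coordinate of $(\mathbf Z'_u,r^\pi(\mathbf Z_u',\mathbf U^\pi))$, where $\mathbf Z_u'$ is an independent copy of $\mathbf Z_u$. The numerator of the index is $\frac12\mathbb E[(Z_i-Z_i')^2]$.

Given $(\mathbf Z_u,\mathbf Z_u')$, the pair $(Z_i,Z_i')$ is a coupling of two atomless laws that do not depend on $\pi$. The comonotone coupling is the unique minimizer of the quadratic cost, and it is the coupling produced by orderings that start with $i$. So (ii) forces
$$
F_{i|u}(Z_i|\mathbf Z_u)=F_{i|u}(Z'_i|\mathbf Z'_u)\quad\text{a.s.},
$$
where $F_{i|u}$ is the conditional CDF of $Z_i$. The left side is $V_i$, and the two sides are conditionally i.i.d. given $\mathbf U^\pi$. Hence $V_i$ is a function of $\mathbf U^\pi$. □

## Appendix B. Proof of Proposition 1

In each case, the density is positive on an open convex set $O$ of full probability. The map in (A2) is therefore a triangular bijection whose diagonal derivatives are positive conditional densities. It remains to prove that it is analytic.

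Let $v=\{\pi_l,\dots,\pi_q\}$ and $i=\pi_l$. The $l$th component of $R^\pi(\mathbf x)$ is $M^-/(M^-+M^+)$, where $M^\pm(\mathbf x)$ is the integral of the target density $\rho^w$ over $\{\mathbf x+\mathbf y:\mathbf y\in\mathbb R^v,\ \pm y_i\ge0\}$.

For a convex body with analytic boundary, let $\varrho(\mathbf x,\boldsymbol\theta)$ be the distance from $\mathbf x\in O$ to $\partial K$ in the direction $\boldsymbol\theta$. Rays from interior points cross $\partial K$ transversally, so $\varrho$ is analytic by the implicit function theorem. Integrating over a closed unit hemisphere of $\mathbb R^v$, we have
$$
M^\pm(\mathbf x)=\int_{\pm\theta_i\ge0}\int_0^1\rho^w(\mathbf x+s\varrho\,\boldsymbol\theta)\,\varrho^{|v|}s^{|v|-1}\,ds\,d\boldsymbol\theta .
$$
This is the integral of an analytic function over a fixed compact set, so it is analytic. For a box, an affine change of the $i$th variable gives the same conclusion.

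In case (ii), cancel the Gaussian factors of the conditioning variables. Then $M^-$ and $M^-+M^+$ are univariate or non-degenerate bivariate Gaussian CDFs at affine arguments, and these are analytic. □

## Appendix C. Proof of Theorem 2

For each $\pi'$, write $\mathbf U^\pi=\Gamma_{\pi'}(\mathbf X^w_u,\mathbf U^{\pi'})$. By (A2), $\Gamma_{\pi'}$ is analytic on the connected set $O_u\times(0,1)^q$, and each $\Gamma_{\pi'}(\mathbf x_u,\cdot)$ is a diffeomorphism of the cube. If $\Gamma_{\pi'}$ does not depend on $\mathbf x_u$, then $\pi'\equiv\pi$.

So, for $\pi'\not\equiv\pi$, the vectors $\boldsymbol\theta$ for which $\boldsymbol\theta\cdot\Gamma_{\pi'}$ does not depend on $\mathbf x_u$ form a proper subspace of $\mathbb R^q$. Choose a non-zero $\boldsymbol\theta\in\mathbb Z^q$ outside these finitely many subspaces. Let $\chi:\mathbb R\to\mathbb R^n$ be a bounded, Borel, $1$-periodic map that carries the uniform law on $(0,1)$ to $\nu$. Define
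$$
f_m(\mathbf x):=\chi\big(m\,\boldsymbol\theta\cdot R^\pi(\mathbf x)\big).
$$
The variable $m\,\boldsymbol\theta\cdot\mathbf U^\pi$ is uniform modulo one, so $f_m(\mathbf X^w)\sim\nu$. This output is a function of $\mathbf U^\pi$, which proves the first assertion.

Now let $\pi'\not\equiv\pi$. The gradient of $\boldsymbol\theta\cdot\Gamma_{\pi'}$ in $\mathbf x_u$ is analytic and not identically zero, so it is non-zero almost everywhere. Since $\mathbf X_u^w$ has a density, $\boldsymbol\theta\cdot\Gamma_{\pi'}(\mathbf X_u^w,\mathbf v)$ has a density for almost every $\mathbf v\in(0,1)^q$.

Fejér's lemma [16, Chapter II] states that $\int\chi(mt)\psi(t)\,dt\to\int_0^1\chi\cdot\int\psi$ for every $\psi\in L^1(\mathbb R)$. Hence $\mathbb E[f_m(\mathbf X^w)|\mathbf U^{\pi'}]\to\int_0^1\chi$ a.s. In other words, $(f_m)^{tot,\pi'}_u-f_m^c\to0$ a.s. and boundedly. The kernel is uniformly continuous on compact sets, and $J_k(f_m^c)$ is a positive number that does not depend on $m$. The second assertion follows. □

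## Appendix D. Proof of Lemma 1

Diagonal maps preserve uniformity and copulas, so sufficiency follows from Theorem 1.

Conversely, suppose that the uniform laws on $O_j(t)$ share one copula for all $t$ in a set $E\subseteq I_j$ of full measure. Take $t,t'\in E$. Let $T_i$ be the increasing map that carries the $i$th marginal at $t$ to the $i$th marginal at $t'$. Each marginal density is bounded, and is locally bounded away from zero on the open interval that carries it. So $T_i$ is locally bi-Lipschitz.

Since the copulas agree, $T=(T_i)_{i\ne j}$ carries one uniform law to the other. By change of variables, $\prod_iT_i'(z_i)$ is a.e. equal to a positive constant on $O_j(t)$. On each open box inside $O_j(t)$, every factor is then a.e. constant. Thus $T_i$ is locally affine on an interval, and hence affine. The diagonal map $T$ carries support onto support. Each section is the interior of its closure, so $T(O_j(t))=O_j(t')$.

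For a general $t\in I_j$, take $t_m\downarrow t$ in $E$. The closures of $O_j(t_m)$ converge to the closure of $O_j(t)$ in the Hausdorff metric. In the convex case this is the continuity of sections. For a lower set it holds because $O_j(t_m)$ increases to $O_j(t)$. Normalizing a set by its bounding box is continuous, so the conclusion extends to $t$. □

## Appendix E. Proof of Theorem 3

Let $K$ be a Lamé body and fix $\mathbf z_u$. After completing the square, the section is a translate of
$$
\{\tilde H\le s\}=\operatorname{diag}(s^{1/p_i})\{\tilde H\le1\},
$$
where the Lamé form $\tilde H$ does not depend on $\mathbf z_u$. The conditional copula is therefore constant, and $u$ is order-free.

Conversely, assume that the behavior is order-free. By Lemma 1, for each $j$ the closed sections $K_j(t)$, $t\in I_j$, are diagonal images of one another. The dilation factors are ratios of widths of these sections. Each width is a positive concave function of $t\in I_j$.

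Smoothness passes to coordinate projections and to sections through the interior. For a smooth convex body and $i\neq j$, let $\omega(t)$ be the width along $\mathbf e_i$ of its section at $z_j=t$. This is the difference between the two boundary functions of a smooth planar projection. Therefore, on the open interval where it is defined,
$$
\omega\text{ is positive, concave and }C^1,\quad \omega'\to+\infty\text{ at the left end},\quad \omega'\to-\infty\text{ at the right end}. \tag{2}
$$

Steps 1 to 4 show that the sections orthogonal to $\mathbf e_d$ are Lamé bodies. Translate $K$ so that $\min_Kz_d=0$, and write
$$
K_d(\varepsilon)=\boldsymbol\mu(\varepsilon)+\operatorname{diag}(D_i(\varepsilon))\,L ,
$$
where $L$ is a smooth convex body with bounding box $[0,1]^{d-1}$. In these steps, $i$ and $j$ are distinct indices less than $d$, and $\omega$ is the corresponding function (2) of $L$.

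Let $h(\mathbf y):=\min\{z:(\mathbf y,z)\in K\}$, with $\min\emptyset=\infty$. At the top of a chord parallel to $\mathbf e_d$, the last component of the outer normal is non-negative. The boundary points with such a normal form a compact set that misses $\{z_d=0\}$. Hence there is $\varepsilon_0>0$, smaller than the height of all these points, such that $K_d(\varepsilon)=\{h\le\varepsilon\}$ for $0\le\varepsilon\le\varepsilon_0$.

**Step 1: the face $K_d(0)$ is a point.** The only normal on this face is $-\mathbf e_d$. So its projection $[t_-,t_+]$ on the $j$th axis lies in $I_j$. Suppose that $t_-<t_+$.

Let $W(t,\varepsilon)$ be the width along $\mathbf e_i$ of $K\cap\{z_j=t,\,z_d=\varepsilon\}$. For $t\in[t_-,t_+]$, the diagonal map from $K_j(t_-)$ to $K_j(t)$ fixes the level $z_d=0$. So
$$
W(t,\varepsilon)=\alpha_i(t)\,W\big(t_-,\varepsilon/\alpha_d(t)\big),
$$
where $\log\alpha_i$ and $\log\alpha_d$ are Lipschitz on $[t_-,t_+]$. The function $W(t_-,\cdot)$ is positive, concave and non-decreasing on $(0,\varepsilon_0]$, so its logarithm is $1$-Lipschitz in $\log\varepsilon$. It follows that $\log W(\cdot,\varepsilon)$ is Lipschitz on $[t_-,t_+]$, uniformly for small $\varepsilon$.

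On the other hand,
$$
W(t,\varepsilon)=D_i(\varepsilon)\,\omega\big((t-\mu_j(\varepsilon))/D_j(\varepsilon)\big),
$$
with $\mu_j(\varepsilon)\to t_-$ and $D_j(\varepsilon)\to t_+-t_-$ as $\varepsilon\to0$. So $\log\omega$ is Lipschitz on $(0,1)$, which contradicts (2). The face is thus a single point $\mathbf z^0$, and $z^0_j\in I_j$ for all $j<d$.

**Step 2: magnification.** Put
$$
h_\varepsilon(\boldsymbol\eta):=\varepsilon^{-1}h\big(\boldsymbol\mu(\varepsilon)+\operatorname{diag}(D_i(\varepsilon))\,\boldsymbol\eta\big).
$$
For $0<\tau\le\varepsilon_0/\varepsilon$, we can write $\{h_\varepsilon\le\tau\}=\mathbf m^\varepsilon(\tau)+\operatorname{diag}(s_i^\varepsilon(\tau))L$. This set equals $L$ when $\tau=1$.

The functions $-m_i^\varepsilon$ and $m_i^\varepsilon+s_i^\varepsilon$ are concave and non-decreasing, and their absolute values are at most one on $(0,1]$. Along a sequence $\varepsilon\to0$, they converge locally uniformly on $(0,\infty)$. The epigraphs of $h_\varepsilon$ then converge, in the Painlevé–Kuratowski sense, to the epigraph of a closed convex function $H:\mathbb R^{d-1}\to[0,\infty]$. This function satisfies $\min H=0$ and
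$$
\{H\le\tau\}=\mathbf m(\tau)+\operatorname{diag}(s_i(\tau))\,L,\qquad\tau>0. \tag{3}
$$
Each $s_i$ is positive, concave and non-decreasing, with $s_i(1)=1$ and $m_i(1)=0$.

Let $A_j(t)$ be the minimum of $H$ on $\{\eta_j=t\}$, and let $t,t'$ be interior points of $\{A_j<\infty\}$. Intersections of convergent convex sets converge when the two limits cannot be separated [17, 4.32–4.33]. The hyperplane $\eta_j=t$ meets the interior of the epigraph of $H$, so the epigraphs of the slices $h_\varepsilon(t,\cdot)$ converge to that of $H(t,\cdot)$. For each fixed level, the sublevel sets are uniformly bounded. Hence the minima and the minimizers of these slices stay bounded. The same holds at $t'$.

The diagonal map between the two corresponding sections of $K$ gives
$$
h_\varepsilon(t',\mathbf a_\varepsilon+B_\varepsilon\boldsymbol\zeta)=c_\varepsilon+b_\varepsilon\,h_\varepsilon(t,\boldsymbol\zeta)\quad\text{for all }\boldsymbol\zeta,
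$$
where $b_\varepsilon$ and the diagonal matrix $B_\varepsilon$ consist of its dilation factors. By Step 1, both sections are taken at levels that tend to $z_j^0\in I_j$. So $B_\varepsilon\to\mathrm{Id}$ and $b_\varepsilon\to1$. The identity carries minimizers to minimizers, which shows that $\mathbf a_\varepsilon$ and $c_\varepsilon$ are bounded. Passing to a subsequence, the epigraphs of $H(t,\cdot)$ and $H(t',\cdot)$ are translates of each other. Thus, for $\eta_j$ interior to $\{A_j<\infty\}$,
$$
H(\boldsymbol\eta)=A_j(\eta_j)+\Psi_j\big(\boldsymbol\eta_{\sim j}-\boldsymbol\beta_j(\eta_j)\big), \tag{4}
$$
where $\Psi_j$ is closed and convex with minimum zero.

**Step 3: the scalings are powers of $\tau$.** Let $\Omega(\tau)$ be the width of $\{\Psi_j\le\tau\}$ along $\mathbf e_i$. It is concave and non-decreasing. By (3) and (4),
$$
\Omega\big(\tau-A_j(m_j(\tau)+ts_j(\tau))\big)=s_i(\tau)\,\omega(t),\qquad 0<t<1 .
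$$
On $[m_j(\tau),m_j(\tau)+s_j(\tau)]$, the convex function $A_j$ is at most $\tau$ and has minimum zero. Taking the supremum over $t$ gives $\Omega=s_i\max\omega$ on $(0,\infty)$. Convexity also gives $A_j(m_j(\tau)+ts_j(\tau))\le\tau\max(t,1-t)$. With $\bar\omega:=\omega/\max\omega$, we obtain
$$
\bar\omega(t)=\frac{s_i\big(\tau-A_j(m_j(\tau)+ts_j(\tau))\big)}{s_i(\tau)}\ \ge\ \frac{s_i(\tau\min(t,1-t))}{s_i(\tau)} . \tag{5}
$$
If $s_i(0+)>0$, letting $\tau\to0$ gives $\bar\omega\equiv1$. If $s_i$ is bounded, letting $\tau\to\infty$ gives the same. Both contradict (2). So every $s_i$ is an increasing homeomorphism of $(0,\infty)$, and $H$ has a unique minimizer $\boldsymbol\eta^0$.

By (2), $\bar\omega(t)=1$ at some $t\in(0,1)$. By (5), this $t$ satisfies $m_j(\tau)+ts_j(\tau)=\eta_j^0$ for all $\tau$. Taking $\tau=1$ gives $t=\eta^0_j$. Move the origin to $\boldsymbol\eta^0$, and shift $L$ and $\omega$ accordingly. Then $\{H\le\tau\}=\operatorname{diag}(s_i(\tau))L$, and the bounding box of $L$ is $\prod_j[-t_j^-,t_j^+]$ with $t_j^\pm>0$. Moreover $A_j(\pm t_j^\pm s_j(\sigma))=\sigma$, so $A_j$ is finite on $\mathbb R$. Equation (5) becomes
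$$
\frac{s_i(\tau-\sigma)}{s_i(\tau)}=\bar\omega\Big(t_j^+\,\frac{s_j(\sigma)}{s_j(\tau)}\Big),\qquad0<\sigma<\tau. \tag{6}
$$

Given $x>0$, choose a point $\sigma$ where $s_j$ is differentiable and fix $\tau=x+\sigma$. Then (6) shows that $s_i$ is differentiable at $x$. So all the concave functions $s_i$ are $C^1$, with $s_i'>0$. Put $N_i:=s_i/s_i'$. This function is continuous and increasing, with $N_i(0+)=0$ and $N_i(\tau)\ge\tau$.

Take the logarithmic derivatives of (6) in $\sigma$ and in $\tau$, and eliminate $\bar\omega'$. This gives
$$
N_i(\tau)-N_i(\tau-\sigma)=N_j(\sigma)\,\frac{N_i(\tau)}{N_j(\tau)} . \tag{7}
$$
At a point $\tau$ where $N_i$ is differentiable, (7) shows that $N_j(\sigma)/\sigma$ has a limit $\gamma\in[1,\infty)$ as $\sigma\to0$. Then $N_i$ has the continuous left derivative $\gamma N_i/N_j$ everywhere. So $N_i$ is $C^1$, with $N_i'=\gamma N_i/N_j>0$. By symmetry, $N_j$ is $C^1$ too.

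Differentiating (7) in $\sigma$ gives
$$
N_i'(\tau-\sigma)/N_i'(\tau)=N_j'(\sigma)/\gamma .
$$
The increments of the continuous function $\log N_i'$ thus depend only on their length. Hence $N_i'(\tau)=ce^{\lambda\tau}$ and $N_j'(\sigma)=\gamma e^{-\lambda\sigma}$ for some constants $c$ and $\lambda$. Both $N_i$ and $N_j$ are unbounded, so $\lambda=0$.

Therefore $s_i(\tau)=\tau^{1/p_i}$ with $p_i\ge1$, for every $i$. Equation (6) now reads $\bar\omega(t_j^+x)=(1-x^{p_j})^{1/p_i}$ for $0<x<1$, and (2) forces $p_i>1$. In particular, each $A_j$ is a power in the sense of Definition 2.

**Step 4: $H$ is a Lamé form.** Since all $p_i>1$, the function $H$ grows faster than linearly. So the Legendre transform $\Psi_j^*$ is finite everywhere. For every $\boldsymbol\theta$, the function
$$
t\mapsto\inf_{\boldsymbol\zeta}\{H(t,\boldsymbol\zeta)-\boldsymbol\theta\cdot\boldsymbol\zeta\}=A_j(t)-\boldsymbol\theta\cdot\boldsymbol\beta_j(t)-\Psi_j^*(\boldsymbol\theta)
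$$
is convex. Replacing $\boldsymbol\theta$ by $\pm\lambda\boldsymbol\theta$ and letting $\lambda\to\infty$ shows that $\boldsymbol\beta_j$ is affine.

Let $\mathbf b_j=(b_{jl})_l$ be the vector with $b_{jj}=1$ whose other coordinates form the slope of $\boldsymbol\beta_j$. By (4), the set $\{H<\infty\}$ is invariant under translations along $\mathbf b_j$, and $\partial_{\mathbf b_j}H=A_j'(\eta_j)$ on its interior. The functions $A_j'(\eta_j)$ are linearly independent on every open set, so the vectors $\mathbf b_j$ form a basis. Hence $H$ is finite everywhere.

Distributional derivatives commute, so
$$
b_{ij}A_j''(\eta_j)=b_{ji}A_i''(\eta_i)\qquad\text{whenever }\eta_i\eta_j\ne0 .
$$
Let $v$ be the set of $j$ for which $A_j$ is quadratic. If $j\notin v$, then $A_j''$ is not constant, which forces $b_{ij}=b_{ji}=0$ for all $i\ne j$. Thus $\mathbf b_j=\mathbf e_j$ for $j\notin v$, and
$$
H=Q(\boldsymbol\eta_v)+\sum_{j\notin v}A_j(\eta_j)
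$$
for some function $Q$ with $Q(\mathbf 0)=0$. The derivatives of $Q$ along the basis $(\mathbf b_j)_{j\in v}$ of $\mathbb R^v$ are linear, so $Q$ is a quadratic form. It is positive definite because $L=\{H\le1\}$ is bounded.

**Step 5: gluing.** Steps 1 to 4 apply to every coordinate direction, and the indices now range over $\{1,\dots,d\}$. For each $j$, on the slab $\{z_j\in I_j\}$, we have $K=\{\Lambda_j\ge0\}$ and $O=\{\Lambda_j>0\}$, where
$$
\Lambda_j(\mathbf z):=1-H_j\Big(\Big(\frac{z_i-m_{ij}(z_j)}{s_{ij}(z_j)}\Big)_{i\ne j}\Big)
$$
and $H_j$ is a Lamé form. The functions $m_{ij}$ and $s_{ij}>0$ are $C^1$, being linear combinations of the two boundary functions of a smooth planar projection.

Fix $i\neq j$ and put $\mathbf y=\mathbf z_{\sim i}$. Completing the square if necessary,
$$
\Lambda_j(\mathbf z)=G_{ij}(\mathbf y)-\alpha_{ij}(z_j)\,\phi_{ij}\big(z_i-C_{ij}(\mathbf y)\big). \tag{8}
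$$
Here $\phi_{ij}$ is a power, and $\alpha_{ij}>0$, $C_{ij}$ and $G_{ij}$ are $C^1$ on the slab. The function $G_{ij}$ is one minus a Lamé form in $d-2\ge1$ normalized variables, so its gradient does not vanish where $G_{ij}=0$. Within the slab, $\{G_{ij}\ge0\}$ is the projection $K'$ of $K$ along $\mathbf e_i$.

Choose a point of $\partial K'$ whose normal is not parallel to any axis. By smoothness, it lies in the slab of every $j\ne i$. Move from it by $\delta$ along the inner normal. By (8), and because $p>1$, the two ends of the chord of $K$ above the point move by
$$
\pm(\kappa\delta/c^\pm)^{1/p}(1+o(1)),
$$
where $\kappa>0$ and $p,c^\pm$ are the parameters of $\phi_{ij}$. So $p$ and $c^+/c^-$ do not depend on $j$. After rescaling $\alpha_{ij}$, we may write $\phi_{ij}=\phi_i$.

A function $G-\alpha\phi_i(\cdot-C)$ with $G,\alpha>0$ is determined by its two zeros up to a positive factor. Consequently, on $O$, the continuous function $\vartheta_i:=\partial_i\log\Lambda_j$ is the same for all $j\ne i$. For $i\ne l$, choosing $j\notin\{i,l\}$ shows that $\partial_l\vartheta_i=\partial_i\vartheta_l$ in the sense of distributions. Since $O$ is convex, the Poincaré lemma gives a positive $C^1$ function $P$ on $O$ with $\partial_i\log P=\vartheta_i$ for all $i$. The sections of $O$ are connected, so
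$$
P=\gamma_j(z_j)\,\Lambda_j\quad\text{for every }j,\qquad\text{with }\gamma_j>0. \tag{9}
$$
Let $v$ now be the set of $i$ for which $\phi_i$ is quadratic. We compute the derivatives of $P$.

- Let $i\notin v$. Then $\partial_iP=-\gamma_j(z_j)\alpha_{ij}(z_j)\,\phi_i'(z_i-m_{ij}(z_j))$ for each $j\ne i$. There are at least two such $j$, so $\partial_iP$ depends on $z_i$ only. Comparing nearby values of $z_j$, for $z_i$ near $m_{ij}(z_j)$, shows that $m_{ij}$ and $\gamma_j\alpha_{ij}$ are locally constant, hence constant. Thus $\partial_iP=-c_i\phi_i'(z_i-a_i)$ with $c_i>0$.
- Let $i\in v$. Then $\partial_i^2P$ is a negative function of $z_j$ alone, for each $j\ne i$. It is therefore constant.
- Let $i,l\in v$ be distinct, and take $j\notin\{i,l\}$. By (9), the ratio $\partial_i\partial_lP/(\partial_i^2P\,\partial_l^2P)^{1/2}$ is a number determined by $H_j$. So $\partial_i\partial_lP$ is constant.

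It follows that $P$ is a polynomial of degree at most two in $\mathbf z_v$, minus $\sum_{i\notin v}c_i\phi_i(z_i-a_i)$. Extend $P$ to $\mathbb R^d$ by this formula.

Every point of $\partial K$ lies in some slab, so (9) gives $P=0$ on $\partial K$. Hence $P$ attains its maximum over $K$ at an interior point $\mathbf a$, and
$$
P(\mathbf z)=P(\mathbf a)-Q(\mathbf z_v-\mathbf a_v)-\sum_{i\notin v}c_i\phi_i(z_i-a_i)
$$
with $Q$ positive semidefinite. If $Q$ were singular, $P$ would equal $P(\mathbf a)>0$ on a whole line, and this line meets $\partial K$. So $Q$ is positive definite. Finally, the convex open set $\{P>0\}$ contains $O$ and misses $\partial K$, so it equals $O$. Thus $K$ is a Lamé body. □

## Appendix F. Proof of Theorem 4

The sections of the set (1) at fixed $\mathbf z_u$ are images of one set under the maps $\operatorname{diag}(s^{1/p_i})$. Sufficiency follows from Theorem 1.

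Conversely, assume that the behavior is order-free. Put $a_i:=\sup_Oz_i$ and divide the $i$th coordinate by $a_i$. Then $O$ is an open lower set with bounding box $(0,1)^d$, and the original cube becomes $B=\prod_i(0,1/a_i)$. By (A3), the set $\partial O\cap B$ is non-empty and contains no segment parallel to an axis.

Write $O_v$ for the projection of $O$ on the coordinates in $v$. For $i\neq j$ and $0<t<1$, put
$$
\kappa_{ij}(t):=\sup\{z_i:\mathbf z\in O,\ z_j=t\}.
$$
This function is positive and non-increasing, with $\kappa_{ij}(0+)=1$. By Lemma 1, $O_j(t)=\operatorname{diag}(\kappa_{ij}(t))_{i\neq j}\,L_j$ for a fixed open lower set $L_j$. Letting $t\downarrow0$ shows that $L_j=O_{\sim j}$. Projecting, we obtain for every $v\ni j$ with $|v|\ge2$
$$
O_v=\big\{\mathbf z_v:\ 0<z_j<1,\ (z_i/\kappa_{ij}(z_j))_{i\in v\setminus\{j\}}\in O_{v\setminus\{j\}}\big\}. \tag{10}
$$

**Step 1: each $\kappa_{ij}$ is a decreasing homeomorphism of $(0,1)$, with inverse $\kappa_{ji}$.** It suffices to show that $\partial O_{\{i,j\}}$ contains no segment parallel to an axis inside the open quadrant. Suppose that it contains one, parallel to $\mathbf e_j$.

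By iterating (10), every non-empty section of $O$ parallel to the $(i,j)$-plane is a linear diagonal image of $O_{\{i,j\}}$. So the boundary of each such section contains a segment parallel to $\mathbf e_j$ with positive coordinates. The relative interior of this segment cannot lie in $B$. Hence $a_i=1$ and the segment lies at height $z_i=1$.

This gives $\kappa_{il}\equiv1$ for all $l\notin\{i,j\}$. Such an $l$ exists because $d\ge3$, and $O_{\{i,l\}}$ is then a full square. The same argument, with $l$ in place of $j$, gives $\kappa_{ij}\equiv1$. So $O_{\{i,l\}}$ is a full square for every $l\neq i$, and (10) gives $O=(0,1)\times O_{\sim i}$. Since $a_i=1$, the set $\partial O\cap B$ is a union of segments parallel to $\mathbf e_i$. This is a contradiction.

**Step 2: regular variation.** Put $\ell_{ij}:=-\log\kappa_{ij}$, an increasing homeomorphism of $(0,1)$ onto $(0,\infty)$. Take any three distinct indices and call them $1,2,3$. Using (10) with $j=1$ and with $j=2$, the height of $O_{\{1,2,3\}}$ above $(x,y)\in O_{\{1,2\}}$ equals both
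$$
\kappa_{31}(x)\,\kappa_{32}\big(y/\kappa_{21}(x)\big)\qquad\text{and}\qquad\kappa_{32}(y)\,\kappa_{31}\big(x/\kappa_{12}(y)\big).
$$
Hence
$$
\ell_{32}\big(y/\kappa_{21}(x)\big)-\ell_{32}(y)=\ell_{31}\big(xe^{\ell_{12}(y)}\big)-\ell_{31}(x). \tag{11}
$$

We deduce convexity from monotonicity, a device used by Aczél, Maksa and Páles [18]. The left side of (11) increases with $x$, and $\ell_{12}(y)$ takes every positive value. So the continuous function $\xi\mapsto\ell_{31}(e^\xi)$ has increasing increments of every length, and it is convex on $(-\infty,0)$. Being strictly increasing, it has a finite positive right derivative everywhere.

Given $\lambda>1$, choose $x$ with $\kappa_{21}(x)=1/\lambda$. Divide (11) by $\ell_{12}(y)$ and let $y\downarrow0$. We obtain
$$
\frac{\ell_{32}(\lambda y)-\ell_{32}(y)}{\ell_{12}(y)}\longrightarrow\psi(\lambda)\in(0,\infty).
$$
Dividing $\ell_{32}(2\lambda y)-\ell_{32}(\lambda y)$ by $\ell_{12}(y)$ and by $\ell_{12}(\lambda y)$, we find
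$$
\frac{\ell_{12}(\lambda y)}{\ell_{12}(y)}\longrightarrow\frac{\psi(2\lambda)-\psi(\lambda)}{\psi(2)} .
$$
This limit is finite and at least one. As a function of $\lambda$, it is multiplicative and non-decreasing. So it equals $\lambda^{p_{12}}$ for some $p_{12}\ge0$. The convergence to $\lambda^{p_{12}}$ extends to all $\lambda>0$ by substitution, and it is locally uniform in $\lambda$ by monotonicity. In the same way, every $\ell_{ij}$ has an exponent $p_{ij}\ge0$.

**Step 3: the shape of the domain.** Fix $y\in(0,1)$ and put $z=\kappa_{32}(y)$. For $x\in(0,1)$, put $y_x=\kappa_{21}(x)y$ and $z_x=\kappa_{31}(x)z$. By (10), the point $(x,y_x,z_x)$ lies on $\partial O_{\{1,2,3\}}$, and $(y_x,z_x)\in O_{\{2,3\}}$.

Above $O_{\{2,3\}}$, the set $O_{\{1,2,3\}}$ is the region under the graph of the continuous function $(y',z')\mapsto\kappa_{12}(y')\,\kappa_{13}(z'/\kappa_{32}(y'))$. Therefore
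$$
-\log x=\ell_{12}(y_x)+\ell_{13}\big(z_x/\kappa_{32}(y_x)\big).
$$
Divide by $-\log x=\ell_{12}(\kappa_{21}(x))=\ell_{13}(\kappa_{31}(x))$ and let $x\uparrow1$. Then $\kappa_{21}(x)\to0$, $\kappa_{31}(x)\to0$ and $\kappa_{32}(y_x)\to1$. Step 2 yields
$$
1=y^{p_{12}}+z^{p_{13}} .
$$
Both exponents are therefore positive, and $\kappa_{32}(y)=(1-y^{p_{12}})^{1/p_{13}}$. Letting $y\downarrow0$ in this formula gives $p_{32}=p_{12}$.

The three indices were arbitrary, so $p_{ij}=:p_j$ depends only on $j$, and $\kappa_{ij}(t)=(1-t^{p_j})^{1/p_i}$. Induction on $|v|$ in (10) gives $O_v=\{\sum_{i\in v}z_i^{p_i}<1\}$. Undoing the rescaling gives (1). □
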